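# SEMI-DISCRETE OPTIMAL TRANSPORT WITH NEAR-LINEAR-TIME $L_1$ EVALUATION AND POLYLOGARITHMIC DEPENDENCE ON THE SMALLEST MASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Semi-Discrete Optimal Transport (SDOT) map divides a continuous distribution on $\mathbb R^d$ among $n$ points with prescribed masses. Its quality can be measured by the $L_1$ distance or the Maximum Relative Error (MRE) between the delivered and the prescribed masses. Methods that count independent source samples face two obstacles. 1) They need almost $n$ samples, and so almost quadratic time, to estimate the $L_1$ distance. 2) Their cost for the MRE is at least inversely proportional to the smallest prescribed mass. We remove both obstacles for the quadratic cost and any known log-concave source. For a Gaussian source, we estimate the $L_1$ distance within $\epsilon$ in time $\tilde O(nd/\epsilon^2)$, which is nearly linear in the input size. We also bound the MRE, and compute a map with MRE at most $\epsilon$, in time $\tilde O(n(n+d)/\epsilon^2)$. The smallest mass enters only through logarithms. Other log-concave sources cost an extra factor polynomial in $d$. The Gaussian bounds rest on a dilation inequality for polyhedra, which lets us measure a cell in random sections of polylogarithmic dimension. Under the Orthogonal Vectors hypothesis, the exponent of $n$ in our MRE evaluation is optimal.

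## 1 INTRODUCTION

Optimal transport finds the cheapest way to move one distribution onto another. In the semi-discrete case, the map cuts the source space into Laguerre cells, one for each target point. Generative models use such maps to pair noise with data (An et al., 2020; Mousavi-Hosseini et al., 2025). In that setting the dimension is high and the source is known, usually Gaussian or uniform on a cube.

Deterministic SDOT methods reach high accuracy by constructing the cells (Kitagawa et al., 2019; Agarwal et al., 2024), which confines them to low dimension. In general dimension the exact problem is #P-hard (Taşkesen et al., 2023). Stochastic methods only locate random source points (Genevay et al., 2016). Genans et al. (2025) prove that averaged stochastic gradient descent has the minimax rate in the number of samples, with constants depending on $n$ and on the Hessian at the optimum. Mousavi-Hosseini et al. (2025) give an unbiased estimator of the $\chi^2$ error of the masses. They bound this error by a multiple of $\nu_{\min}^{-1}T^{-1/2}$ after $T$ steps, where $\nu_{\min}\le 1/n$ is the smallest target mass.

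The closest work is Anonymous (n.d.), which we call the MRE paper. Its main theorem gives confidence bounds for the MRE and the $L_1$ distance from $O(1/(\delta\epsilon^2\nu_{\min}))$ samples, where $1-\delta$ is the confidence. Locating each sample takes $O(nd)$ time. That paper also states a guarantee on the expected MRE of averaged stochastic gradient descent.

A sharper analysis of the same samples cannot help much. An estimator that sees only the cells of independent source points needs $\Omega(n/\log n)$ of them for the $L_1$ distance to a uniform target (Valiant & Valiant, 2011; Jiao et al., 2018). It needs $\Omega(1/\nu_{\min})$ of them to tell an empty cell from a correct one. We use the geometry of the cells to get below both limits. Our contributions are as follows.

1) We estimate the $L_1$ distance in time nearly linear in $n$, and the MRE in time nearly quadratic in $n$ and polylogarithmic in $1/\nu_{\min}$ (Theorem 1).

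2) We prove a matching conditional lower bound for MRE evaluation (Proposition 1).

3) We prove a dimension-free dilation inequality for Gaussian polyhedra (Theorem 2). With it, a cell is measured to constant relative error for the price of locating polylogarithmically many points.

4) We show that computing a map with small MRE costs no more than our MRE evaluation, up to logarithms (Theorem 3).

| Task | MRE paper | Ours, Gaussian | Ours, log-concave |
|---|---|---|---|
| Estimate the $L_1$ distance | $nd/(\epsilon^2\nu_{\min})$ | $nd/\epsilon^2$ | $nd^{O(1)}/\epsilon^2$ |
| Bound the MRE | $nd/(\epsilon^2\nu_{\min})$ | $n(n+d)/\epsilon^2$ | $n^2d^{O(1)}/\epsilon^2$ |
| Reach MRE $\le\epsilon$ | $n^2dC_\infty^2/(\epsilon^2\nu_{\min}^2)$ | $n(n+d)/\epsilon^2$ | $n^2d^{O(1)}/\epsilon^2$ |

Table 1: Running times up to logarithmic factors. Here $C_\infty$ is the largest transport cost, and $1/\nu_{\min}\ge n$.

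The MRE paper allows arbitrary sources and costs. We need a known log-concave source and the quadratic cost, a setting that includes all of its experiments.

## 2 SEMI-DISCRETE OPTIMAL TRANSPORT

Let $\mu$ be the source. Let $\nu$ put mass $\nu_i$ on $y_i$, where $y_1,\dots,y_n\in\mathbb R^d$ are distinct and $n\ge2$. The cost is $\|x-y\|^2$. After replacing each dual variable $v_i$ by $(v_i-\|y_i\|^2)/2$, the Laguerre cells are

$$\mathbb L_i(v)=\{x:\ \langle x,y_i\rangle+v_i\ge\langle x,y_j\rangle+v_j\ \text{ for all } j\}.$$

Write $p_i(v)=\mu(\mathbb L_i(v))$. Sending $\mathbb L_i(v)$ to $y_i$ is an optimal map from $\mu$ to the transported distribution $p(v)$. The dual problem is to minimize the convex function

$$f(v)=\mathbb E_{x\sim\mu}\max_i\,(\langle x,y_i\rangle+v_i)-\langle\nu,v\rangle,\qquad \nabla f(v)=p(v)-\nu. \tag{1}$$

## 3 SEMI-DISCRETE OPTIMAL TRANSPORT USING CELL VOLUMES

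This section first evaluates a given map and then uses the evaluator to compute one. All proofs are in the appendix.

**Assumption 1.** *We have $\nu_{\min}>0$. The source has a log-concave density $\varrho$ with mean zero and identity covariance. An oracle returns $\varrho(x)$ and, for $t>\varrho(x)$, a hyperplane separating $x$ from $\{\varrho\ge t\}$.*

A known mean and covariance $\Sigma$ can be normalized away, which replaces $y_i$ by $\Sigma^{1/2}y_i$ and shifts $v$. So the assumption covers Gaussians, uniform distributions on boxes, and standard Gaussians truncated to boxes.

Time counts real arithmetic operations, elementary functions, random scalars and oracle calls. For an absolute constant $C_0$, put

$$(W_1,W_n)=\begin{cases}(nd,\ n(n+d))&\text{if }\mu\text{ is the standard Gaussian }\gamma,\\ (nd^{C_0},\ n^2d^{C_0})&\text{otherwise.}\end{cases}$$

The notation $\tilde O$ hides a fixed power of $\log(nd/(\epsilon\delta\nu_{\min}))$.

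### 3.1 THE MAXIMUM RELATIVE ERROR

The MRE paper introduced the criterion

$$\mathtt{MRE}(\nu,p)=\max_i|p_i-\nu_i|/\nu_i .$$

A value below 1 certifies that no cell is empty. The distance $\|p-\nu\|_1$ is the $\nu$-average of the same relative errors.

### 3.2 SDOT MAP EVALUATION

**Theorem 1.** *Under Assumption 1, let $v\in\mathbb R^n$, $p=p(v)$ and $\epsilon,\delta,\beta\in(0,1/2]$. Each of the following can be computed with probability at least $1-\delta$.*

*1) For a given $i$, a number $\hat p_i$ with $|\hat p_i-p_i|\le\epsilon(p_i+\beta)$, in time $W_1\epsilon^{-2}\operatorname{polylog}(nd/(\epsilon\delta\beta))$.*

*2) A number $d_1$ with $\big|d_1-\|p-\nu\|_1\big|\le\epsilon$, in time $W_1\epsilon^{-2}\operatorname{polylog}(nd/(\epsilon\delta))$.*

*3) A vector $\hat p$ with $|\hat p_i-p_i|\le\frac\epsilon2(p_i+\nu_i)$ for all $i$, in time $\tilde O(W_n\epsilon^{-2})$. In particular, with $\hat d=\mathtt{MRE}(\nu,\hat p)$,*

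$$\|\hat p-p\|_1=\|(\hat p-\nu)-\nabla f(v)\|_1\le\epsilon,\qquad \frac{\hat d-\epsilon}{1+\epsilon}\le\mathtt{MRE}(\nu,p)\le\frac{\hat d+\epsilon}{1-\epsilon}.$$

Part 3 gives a counterpart of each of the five bounds in Theorem 1 of the MRE paper. The MRE interval has width $O(\epsilon)$ whenever the MRE is bounded, and both of its ends are valid together.

The lower end in the MRE paper lacks a union bound over the cells. To see this, let $p=\nu$ be uniform and let $n$ grow with $\epsilon\le1$ and $\delta$ fixed. Its $O(n)$ samples miss some cell with probability tending to one. The empirical MRE is then at least 1 and the stated lower bound is positive, although the true MRE is zero.

For non-Gaussian sources, part 1 is a direct application of volume algorithms (Dyer et al., 1991; Applegate & Kannan, 1991; Lovász & Vempala, 2006). Estimating a distance from a few probabilities is due to Canonne & Rubinfeld (2014), and to Bhattacharyya et al. (2020) for approximate probabilities. Composing these methods directly costs $\epsilon^{-4}$. We use multilevel Monte-Carlo (Giles, 2008) to keep $\epsilon^{-2}$.

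The gap between parts 2 and 3 appears to be inherent. The Orthogonal Vectors hypothesis concerns two $N$-element subsets of $\{0,1\}^D$ with $D=\Theta(\log^2N)$. It says that, for every $c>0$, no randomized algorithm decides in time $O(N^{2-c})$ whether a vector of one set is orthogonal to a vector of the other. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Proposition 1.** *Assume this hypothesis, and let $\mu=\gamma$ and $c>0$. No randomized algorithm distinguishes $\mathtt{MRE}\le1/4$ from $\mathtt{MRE}\ge3/4$ in $n^{2-c}\operatorname{poly}(d,\log(1/\nu_{\min}))$ bit operations, even if every input number has $\operatorname{polylog}(n)$ bits.*

### 3.3 RANDOM SECTIONS OF GAUSSIAN CELLS

Volume algorithms make polynomially many queries in $d$. For example, the Gaussian algorithm of Cousins & Vempala (2014) makes about $d^3$. We avoid this by measuring a cell inside a small random subspace.

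Let $B$ be the unit ball of $\mathbb R^k$. For $P\subseteq\mathbb R^k$, let $b(P)$ be the fraction of $B$ that lies in $P$, and let $\sigma(P)$ be the fraction of the unit sphere that lies in $P$.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Let $K\subseteq\mathbb R^d$ be an intersection of at most $m$ closed halfspaces, $m\ge1$, and let $\beta\in(0,1/2]$. Put $M=C\log^4(3m/\beta)$ and $\bar p=\max(\gamma(K),\beta)$.*

*1) For every $s\ge1$, we have $\gamma(sK)\le s^M\bar p$.*

*2) Let $k\ge2M$, let $G$ be a $d\times k$ matrix of independent standard Gaussians, and let $P=\{\theta:G\theta\in K\}$. Then $\mathbb E\,\sigma(P)=\gamma(K)$ and $\mathbb E\,b(P)^2\le25\bar p^{\,2}$.*

Part 1 is related to Nazarov's $O(\sqrt{\log m})$ bound on Gaussian surface area (see Klivans et al., 2008). That bound is additive, while cells of mass $1/n$ need a relative one. Barvinok (2007) integrates polynomials over random subspaces. Klartag & Regev (2011) control random sections by hypercontractivity, as we do in part 2.

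The unbiased quantity $\sigma(P)$ measures a set that is not convex. Algorithm 1 obtains it from the convex body $P\cap B$, with error proportional to $b(P)$. The dilation inequality is what keeps this error small.

**Algorithm 1** Estimate the mass of a cell from one section

1. Draw $G$ and compute the vectors $G^\top y_j$, which describe $P=\{\theta:G\theta\in\mathbb L_i(v)\}$.
2. Search for a small ball in $P\cap\frac12B$. Return 0 if this set has negligible volume. Otherwise let $z$ be the center found.
3. Estimate $b(P)$ by a volume algorithm in $\mathbb R^k$.
4. Draw uniform points of $P\cap B$. Extend the ray from $z$ through each one to a point $\zeta$ of the unit sphere.
5. Return the estimate of $b(P)$ times the average of $\mathbb 1_P(\zeta)/(1-\langle z,\zeta\rangle)$.

### 3.4 CAPPED EPOCH GRADIENT DESCENT

Suppose that lower and upper bounds on the distances between targets are given. Rescale so that $1\le\|y_i-y_j\|\le\kappa$ for $i\ne j$. For the solver, $\tilde O$ also hides a power of $\log(2\kappa)$.

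**Theorem 3.** *Under Assumption 1, for $\epsilon,\delta\in(0,1/2]$, Algorithm 2 runs in time $\tilde O(W_n\epsilon^{-2})$. With probability at least $1-\delta$, it returns $v$ with $\mathtt{MRE}(\nu,p(v))\le\epsilon$.*

The MRE never exceeds $1/\nu_{\min}$. Taking $\delta=\epsilon\nu_{\min}$ therefore gives $\mathbb E[\mathtt{MRE}]\le2\epsilon$, the form of guarantee used in the MRE paper.

The algorithm follows the relative gradient $F_i(v)=p_i(v)/\nu_i-1$. Its entries can be as large as $1/\nu_{\min}-1$, so a relative estimate of them can be very noisy. Before each gradient evaluation, a routine Cap lowers the weights of overloaded cells until every $p_i/\nu_i$ is bounded. Cap needs only constant accuracy, yet the resulting direction satisfies the required monotonicity inequality exactly.

Set

$$R=\frac{\kappa}{\sqrt{\nu_{\min}}},\qquad k_*=\Big\lceil\log_2\frac{4nR}{\epsilon\nu_{\min}}\Big\rceil,\qquad \eta=\frac{\epsilon}{4k_*},\qquad \lambda_k=\frac{2^{k-1}\eta}{R}.$$

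Appendix A.4 specifies Cap, the estimates $g_t$, the length $T=\tilde O(\epsilon^{-2})$ and a time limit for each run.

**Algorithm 2** Capped Epoch Gradient Descent

1. Set $c_0=0$. For $k=1,\dots,k_*$, do steps 2–4.
2. Put $\Lambda_k=\sum_{j\le k}\lambda_j$ and $\bar c=\Lambda_k^{-1}\sum_{j\le k}\lambda_jc_{j-1}$.
3. Set $u_1=\bar c$. For $t=1,\dots,T$, compute $v_t=\mathrm{Cap}(u_t)$, an estimate $g_t$ of $F(v_t)$, and $u_{t+1}=\bar c-\frac1{\Lambda_kt}\sum_{s\le t}g_s$.
4. Let $c_k$ be the coordinatewise median of $u_{T+1}$ over $O(\log(k_*/\delta))$ independent runs of step 3.
5. Return $c_{k_*}$.

The accumulating regularizers follow Allen-Zhu (2018). Cap adapts the scaling used in auction and Sinkhorn methods (Bertsekas, 1988; Schmitzer, 2019). The estimates $g_t$ use randomized multilevel debiasing (Rhee & Glynn, 2015).

## 4 APPLICATIONS TO GANS

The MRE paper trains a GAN with a fixed SDOT map from noise to image features, so an image whose cell is empty is never used. Theorem 3 gives every image its prescribed frequency within a factor $1\pm\epsilon$. The time stays polynomial even if some frequencies are exponentially small. With Gaussian noise, Theorem 1 checks the $L_1$ error of any such map for the cost of matching $\operatorname{polylog}(nd/(\epsilon\delta))/\epsilon^2$ noise vectors.

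## 5 CONCLUSION

For known log-concave sources, the $L_1$ error of an SDOT map can be estimated in time nearly linear in $n$. The MRE can be both evaluated and made small with only polylogarithmic dependence on the smallest mass. These results are theoretical: the powers of the logarithms are large, and we report no experiments. For non-Gaussian sources, our MRE evaluation beats sampling only when $1/(n\nu_{\min})$ exceeds a polynomial in $d$ and the logarithmic factors. Removing the extra dependence on $d$ for the cube remains open.

## REFERENCES

P. Agarwal, S. Raghvendra, P. Shirzadian, K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. *SODA*, 2024.

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

D. An, Y. Guo, N. Lei, Z. Luo, S.-T. Yau, X. Gu. AE-OT: a new generative model based on extended semi-discrete optimal transport. *ICLR*, 2020.

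Anonymous. Efficient semi-discrete optimal transport using the maximum relative error between distributions. Manuscript, n.d.

D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

A. Barvinok. Integration and optimization of multivariate polynomials by restriction onto a random subspace. *Found. Comput. Math.*, 2007.

P. Bénilan, M. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, 1991.

D. Bertsekas. The auction algorithm. *Ann. Oper. Res.*, 1988.

A. Bhattacharyya, S. Gayen, K. Meel, N. Vinodchandran. Efficient distance approximation for structured high-dimensional distributions via learning. *NeurIPS*, 2020.

C. Canonne, R. Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.

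B. Cousins, S. Vempala. A cubic algorithm for computing Gaussian volume. *SODA*, 2014.

M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.

F. Genans, A. Godichon-Baggioni, F.-X. Vialard, O. Wintenberger. Stochastic optimization in semi-discrete optimal transport: convergence analysis and minimax rate. arXiv:2510.25287, 2025.

A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.

M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *JEMS*, 2019.

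B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.

A. Mousavi-Hosseini, S. Zhang, M. Klein, M. Cuturi. Flow matching with semidiscrete couplings. arXiv:2509.25519, 2025.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 2019.

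M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. *Math. Program.*, 2023.

G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

## A APPENDIX

Auxiliary symbols are local to each proof.

Every randomized subroutine below can be made to fail with probability at most $\delta'$ at the price of a factor $\operatorname{polylog}(1/\delta')$. We analyze the ideal process in which a faulty answer is replaced by a valid one. We choose $\delta'$ so that, by a union bound over the calls, the real and ideal processes agree with the required probability.

### A.1 TOOLS

**Theorem 4** (Dyer et al., 1991; Applegate & Kannan, 1991; Lovász & Vempala, 2006). *Let $S\subseteq B(0,R)\subset\mathbb R^k$ be a convex body with a membership oracle, containing a given ball of radius $r$. Let $\varrho$ be log-concave on $S$, given by a value oracle, with $\sup_S\varrho\le e^H\inf_S\varrho$. With probability $1-\delta$, the integral $\int_S\varrho$ can be computed to relative error $\eta$ using $\eta^{-2}\operatorname{poly}(k,H,\log\frac R{r\eta\delta})$ oracle calls and operations. A point whose law is within total variation distance $\delta$ of uniform on $S$ can be drawn using $\operatorname{poly}(k,\log\frac R{r\delta})$ calls and operations.*

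**Ball search.** Suppose that a closed convex set $S\subseteq B(0,R)$, $R\ge1$, has a separation oracle, and fix a threshold $\omega\in(0,1)$. The set

$$S^-=\{x:x\pm re_j\in S\text{ for all }j\}$$

also has a separation oracle. By Fubini's theorem, $\operatorname{vol}(S\setminus S^-)\le2kr(2R)^{k-1}$. Choose $r$ to make this bound $\omega/2$.

In $\operatorname{poly}(k,\log(R/\omega))$ steps, the ellipsoid method (Grötschel et al., 1988) finds $z\in S^-$ or certifies $\operatorname{vol}S^-\le\omega/2$. So it either finds a ball $B(z,r/\sqrt k)\subseteq S$ or certifies $\operatorname{vol}S\le\omega$.

We also use four standard facts.

- **(F1)** Under Assumption 1, $\varrho\le2^{8d}d^{d/2}$, and the marginal in every unit direction has density at most 1 (Lovász & Vempala, 2007).
- **(F2)** The squared 2-Wasserstein distance between $\gamma$ and $\gamma(\cdot\mid K)$ is at most $2\log(1/\gamma(K))$ (Talagrand, 1996).
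- **(F3)** If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathbb P(g\in A,\,g'\in A')\le(\gamma(A)\gamma(A'))^{1/(1+|\rho|)}$ (Nelson, 1973).
- **(F4)** A coordinate $\rho$ of a uniform unit vector in $\mathbb R^k$ satisfies $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2k)}$. Hence $\mathbb P(\rho\ge t)\le e^{-kt^2/2}$ for $t\ge0$.

**Lemma 1.** *Let $Z$ be random and let $|a(Z)|\le\bar a(Z)$. Suppose that for every $\eta\in[\epsilon/4,1]$ we can draw $Z$ and compute $a(Z)$ within $\eta\bar a(Z)$ in time $Q\eta^{-2}$, with probability at least $3/4$ given $Z$. Then $\mathbb Ea$ can be computed within $\epsilon(\mathbb E\bar a^2)^{1/2}$, with probability $1-\delta$, in time $Q\epsilon^{-2}\operatorname{polylog}(1/(\epsilon\delta))$. The function $\bar a$ need not be known.*

*Proof.* Put $s^2=\mathbb E\bar a^2$ and $J=\lceil\log_2(2/\epsilon)\rceil$. Let $a_l(Z)$ be the estimate at accuracy $2^{-l}$, boosted by taking medians, and let $a_{-1}=0$. Then $|a_l(Z)-a_{l-1}(Z)|\le3\cdot2^{-l}\bar a(Z)$.

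For $l=0,\dots,J$, average $N_l=\lceil360(J+1)4^{-l}\epsilon^{-2}\rceil$ independent copies of this difference, and add the averages. The sum has mean $\mathbb Ea_J$, which is within $\epsilon s/2$ of $\mathbb Ea$. Its variance is at most $\sum_l9\cdot4^{-l}s^2/N_l\le\epsilon^2s^2/40$.

By Chebyshev's inequality, the error is at most $\epsilon s$ with probability at least $9/10$. Take the median of $O(\log(1/\delta))$ repetitions. The time bound follows from $\sum_lN_l4^l=O(J^2\epsilon^{-2})$. □

### A.2 PROOF OF THEOREM 1

The Gaussian case uses Theorem 2, which is proved independently in A.3.

**Part 1, general source.** Put $\omega=\epsilon\beta/3$, $R=\sqrt{d/\omega}$ and

$$S=\mathbb L_i(v)\cap B(0,R)\cap\{\varrho\ge\omega(2R)^{-d}\}.$$

Each of the two truncations removes mass at most $\omega$, so $0\le p_i-\mu(S)\le2\omega$. Separation for $S$ takes $O(nd)$ time.

Run the ball search with threshold $\omega2^{-8d}d^{-d/2}$. If it certifies small volume, then $p_i\le3\omega$ by (F1), and we return 0. Otherwise apply Theorem 4 with relative error $\epsilon$. By (F1), we may take $H=O(d\log(d/\omega))$.

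**Part 1, Gaussian source.** We first relate the sphere to the ball. Let $P\subseteq\mathbb R^k$ be closed and convex, and suppose that $z\in P\cap\frac12B$. For $\theta\in B\setminus\{z\}$, write $\theta=z+t(\zeta-z)$ with $\|\zeta\|=1$ and $0<t\le1$.

In these coordinates the volume element is $t^{k-1}(1-\langle z,\zeta\rangle)\,dt\,d\zeta$. So if $\theta$ is uniform in $B$, then $\zeta$ has density $1-\langle z,\zeta\rangle$ with respect to $\sigma$. By convexity, $\zeta\in P$ implies $\theta\in P$. Therefore

$$\sigma(P)=b(P)\;\mathbb E_{\theta\sim P\cap B}\left[\frac{\mathbb 1_P(\zeta)}{1-\langle z,\zeta\rangle}\right]\le2b(P), \tag{2}$$

where the middle expression is read as 0 if $b(P)=0$.

Put $\omega=\epsilon\beta/88$. Apply Theorem 2 with $K=\mathbb L_i(v)$, $m=n$ and $k=\lceil2M+32\log(1/\omega)\rceil$. Define

$$a(G)=\sigma(P),\qquad\bar a(G)=2b(P)+\beta .$$

If $P$ misses $\frac14B$, it lies in a halfspace at distance $1/4$ from the origin, so $\sigma(P)\le e^{-k/32}\le\omega$ by (F4). Otherwise (2) applies. In both cases $a\le\bar a$. Theorem 2 gives $\mathbb Ea=p_i$ and $(\mathbb E\bar a^2)^{1/2}\le11(p_i+\beta)$.

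Now let $\eta\in[\epsilon/44,1]$. Run the ball search on $P\cap\frac12B$ with threshold $3^{-k}\omega\operatorname{vol}B$. There are two outcomes.

- *The volume is below the threshold.* If $P$ misses $\frac14B$, then $\sigma(P)\le\omega$. If $P$ meets $\frac14B$, the homothety of ratio $1/3$ about a common point maps $P\cap B$ into $P\cap\frac12B$. Then $b(P)\le\omega$, and $\sigma(P)\le2\omega$ by (2). So returning 0 makes an error of at most $2\omega\le\eta\beta$.
- *A ball with center $z$ is found.* Use Theorem 4 to estimate $b(P)$ to relative error $\eta/2$. The integrand in (2) lies in $[0,2]$, so $O(\eta^{-2})$ nearly uniform points give its mean within $\eta$. The product of the two estimates is within $2\eta b(P)$ of $\sigma(P)$.

In both cases the error is at most $\eta\bar a(G)$. Lemma 1 with accuracy $\epsilon/11$ gives the required estimate.

For the running time, each column $g$ of a matrix $G$ costs $O(nd)$, to compute the numbers $\langle g,y_j\rangle$. After that, separation for $P$ costs $O(nk)$. Since $k$ is polylogarithmic, the algorithm uses $\epsilon^{-2}$ columns and $n\epsilon^{-2}$ further operations, up to the stated logarithms.

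**Part 2.** We have $\|p-\nu\|_1=2\,\mathbb E_{i\sim\nu}(1-p_i/\nu_i)_+$. Put $\beta=\epsilon/(4n)$. Let $a(i)=(1-p_i/\nu_i)_+$ if $\nu_i\ge\beta$, and let $a(i)=0$ otherwise. Then $2\mathbb Ea$ is within $\epsilon/2$ of $\|p-\nu\|_1$.

If $\nu_i\ge\beta$, part 1 estimates $r=p_i/\nu_i$ by some $\hat r$ with $|\hat r-r|\le\eta(1+r)/3$. If $r\le2$, this gives $a(i)$ within $\eta$. If $r>2$, then $\hat r\ge1$ and $(1-\hat r)_+=a(i)=0$. Apply Lemma 1 with $\bar a=1$ and accuracy $\epsilon/4$.

**Part 3.** Apply part 1 to every cell, with accuracy $\epsilon/2$, $\beta=\nu_{\min}$ and failure probability $\delta/n$.

In the Gaussian case, the numbers $\langle g,y_j\rangle$ depend on neither $i$ nor $v$. Let the $n$ procedures read one common stream of columns. The law of each procedure is unchanged, and the union bound needs no independence between them. The total time is $\tilde O((nd+n^2)\epsilon^{-2})$.

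Summing the errors gives $\|\hat p-p\|_1\le\epsilon$. Also $|\hat d-\mathtt{MRE}|\le\frac\epsilon2(2+\mathtt{MRE})\le\epsilon(1+\mathtt{MRE})$, which gives the interval. □

### A.3 PROOF OF THEOREM 2

Throughout, $x\sim\gamma$ and $\ell=\log(3m)\ge1$.

**First, we bound the number of constraints met by a projection.** Let $Q$ be a nonempty intersection of at most $m$ closed halfspaces. Let $\pi$ be the nearest-point map onto $Q$, and let $w(x)=x-\pi(x)$.

Consider the face that contains $\pi(x)$ in its relative interior. Let $\Pi_x$ be the orthogonal projector onto the normal space of this face, and let $N(x)$ be its rank. This space contains $w(x)$ and is spanned by $N(x)$ of the $m$ normals. The map $w$ is Lipschitz and piecewise affine, with derivative $\Pi_x$ almost everywhere.

Put $D^2=\mathbb E\|w\|^2$ and $A^2=\mathbb E\|\Pi_xx\|^2$. Gaussian integration by parts gives the degrees-of-freedom identity used by Meyer & Woodroofe (2000), and Cauchy–Schwarz bounds it:

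$$\mathbb EN=\mathbb E\langle x,w\rangle\le AD. \tag{3}$$

At most $m^j$ projectors of rank $j$ can occur. Each fixed one satisfies $\mathbb Ee^{\|\Pi x\|^2/4}=2^{j/2}$. Hence

$$\mathbb E\exp\big(\|\Pi_xx\|^2/4-\ell N\big)\le\sum_{j\ge0}(\sqrt2/3)^j<2 .$$

Jensen's inequality and (3) give $A^2\le4+4\ell AD$, so

$$A\le2+4\ell D. \tag{4}$$

**Next, we shrink $K$ slightly.** Part 1 is trivial if $\gamma(K)=0$. Otherwise put $p=\gamma(K)$, $L=\log(3m/p)\ge\ell$ and $r=p/(2m)$.

The points of $K$ within distance $r$ of a bounding hyperplane have mass at most $mr=p/2$. So the convex set $\{z:B(z,r)\subseteq K\}$ has mass at least $p/2$. A convex set at distance $t$ from the origin has mass at most $e^{-t^2/2}$. Hence there is a point $z$ with

$$B(z,r)\subseteq K,\qquad\|z\|\le\sqrt{2L}.$$

By (F2), we also have $\mathbb E\operatorname{dist}(x,K)^2\le2L$ and $\|\mathbb E[x\mid K]\|\le\sqrt{2L}$.

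Write $K_s=z+s(K-z)$. Put $h=1/(8\ell)$ and take $Q=K_{1-h}$ in the first step. Let $y$ be the point of $K$ nearest to $x$. The point $y'=z+(1-h)(y-z)$ lies in $Q$, so $\langle w,y'-\pi(x)\rangle\le0$. It follows that

$$\|w\|^2\le\langle w,x-y'\rangle=(1-h)\langle w,x-y\rangle+h\langle w,x-z\rangle .$$

Taking expectations and using (3) gives $D^2\le D(\sqrt{2L}+hA)$. By (4), $hA\le1/4+D/2$. Therefore

$$D\le4\sqrt L,\qquad A\le18L^{3/2},\qquad\mathbb EN\le72L^2 .$$

**Then we bound the mass of a shrunken copy from below.** By Markov's inequality, the event

$$\mathcal E=\{\|w\|\le8\sqrt L,\ \ \|\Pi_xx\|\le36L^{3/2},\ \ N\le288L^2\}$$

has probability at least $1/4$. Put $t=hr/(16\sqrt L)$, so that $\log(1/t)=O(L)$, and define $\Psi(x)=\pi(x)+tw(x)$.

Since $\pi(\Psi(x))=\pi(x)$, the map $\Psi$ is injective. Its Jacobian determinant is $t^{N(x)}$ almost everywhere. On $\mathcal E$ we have

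$$\Psi(x)\in K_{1-h}+B(0,hr/2)\subseteq K_{1-h/2}$$

and

$$\|\Psi(x)\|^2\le\|x\|^2+2\|\Pi_xx\|\,\|w\|+\|w\|^2\le\|x\|^2+O(L^2).$$

The change of variables formula gives

$$\gamma(K_{1-h/2})\ge\tfrac14\,t^{288L^2}e^{-O(L^2)}\ge e^{-O(L^3)}. \tag{5}$$

**Part 1.** The function $\varphi(s)=\log\gamma(K_s)$ is concave, because $\gamma$ is log-concave and $K$ is convex. By (5),

$$\varphi'(1)\le\frac{\varphi(1)-\varphi(1-h/2)}{h/2}=O(L^4).$$

Writing $\gamma(K_s)$ as an integral over $K$ and differentiating gives $\varphi'(1)=\mathbb E[d-\langle x,x-z\rangle\mid K]$. The same computation for dilation about the origin gives

$$\frac{d}{ds}\log\gamma(sK)\Big|_{s=1}=\mathbb E\big[d-\|x\|^2\mid K\big]\le\varphi'(1)+2L\le C\log^4\frac{3m}{\gamma(K)} .$$

Apply this to each polyhedron $sK$. It shows that $s\frac d{ds}\log\gamma(sK)\le M$ whenever $\gamma(sK)\ge\beta$. Integrating the derivative of $\log\max(\gamma(sK),\beta)$ proves part 1.

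**Part 2.** For a unit vector $\theta$, the vector $G\theta$ has law $\gamma$. So $\mathbb E\sigma(P)=\gamma(K)$.

Let $\theta,\theta'$ be independent and uniform in $B$. Their lengths $s,s'$ and the cosine $\rho$ of their angle are independent. Given $\theta$ and $\theta'$, (F3) and part 1 yield

$$\mathbb P_G(G\theta\in K,\ G\theta'\in K)\le\big((ss')^{-M}\bar p^{\,2}\big)^{1/(1+|\rho|)}\le(ss')^{-M}\,\bar p^{\,2}\beta^{-2|\rho|}.$$

We have $\mathbb Es^{-M}=k/(k-M)\le2$. By (F4), $\mathbb E\beta^{-2|\rho|}\le2\exp(2\log^2(1/\beta)/k)\le2e$. Averaging over $\theta$ and $\theta'$ gives $\mathbb Eb(P)^2\le8e\bar p^{\,2}\le25\bar p^{\,2}$. □

### A.4 PROOF OF THEOREM 3

We begin with elementary properties of the masses. The second inequality in part 1 below is the property called complete accretivity by Bénilan & Crandall (1991).

**Lemma 2.** *Let $v,w\in\mathbb R^n$.*

*1) If $i$ maximizes $v_i-w_i$, then $p_i(v)\ge p_i(w)$. For every nondecreasing $\psi$, we have $\sum_i\psi(v_i-w_i)(p_i(v)-p_i(w))\ge0$.*

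*2) For all $i$, $|p_i(v)-p_i(w)|\le2n\|v-w\|_\infty$.*

*3) The map $F$ has a zero $v_*$ with $\|v_*\|_\infty\le R$. For all $\Lambda>0$ and $c\in\mathbb R^n$, the map $v\mapsto F(v)+\Lambda(v-c)$ has a zero.*

*Proof.* 1) If $i$ maximizes $v_i-w_i$, then $\mathbb L_i(w)\subseteq\mathbb L_i(v)$. If $x\in\mathbb L_i(v)\cap\mathbb L_j(w)$, adding the two defining inequalities gives $v_i-w_i\ge v_j-w_j$. Apply $\psi$ and integrate over $x$.

2) The two cells differ within $n-1$ slabs, each of width at most $2\|v-w\|_\infty$. Apply (F1).

3) The function $f$ in (1) is unchanged by adding a constant to $v$. Since $\mathbb Ex=0$, it satisfies $f(v)\ge\nu_{\min}(\max v-\min v)$. So it has a minimizer $v_*$ whose smallest entry is $v_{*,i}=0$.

If $v_{*,j}>0$, Chebyshev's inequality gives $\nu_i\le\mathbb P(\langle x,y_i-y_j\rangle\ge v_{*,j})\le\kappa^2/v_{*,j}^2$. Thus $v_{*,j}\le R$. For the last claim, minimize $f(v)+\frac\Lambda2\sum_i\nu_i(v_i-c_i)^2$. □

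Cap works with masses smoothed by the usual Gumbel perturbation. Let $E_1,\dots,E_n$ be independent standard exponentials and let $\xi_j=\log(\nu_j/E_j)$. For $\tau>0$, put $p^\tau(v)=\mathbb E\,p(v+\tau\xi)$.

Define $\omega_j(x)=\nu_j\exp((\langle x,y_j\rangle+v_j)/\tau)$. Then $x\in\mathbb L_i(v+\tau\xi)$ exactly when $i$ minimizes $E_j/\omega_j$. Hence

$$p_i^\tau(v)=\mathbb E_x\,s_i(x),\qquad s_i=\omega_i\Big/\sum_j\omega_j. \tag{6}$$

**Lemma 3.** *For any $v$, any $\tau>0$ and any $\epsilon'\in(0,1/2]$, all the masses $p_i^\tau(v)$ can be computed within $\epsilon'(p_i^\tau(v)+\nu_i)$ in time $\tilde O(W_n\epsilon'^{-2})\operatorname{polylog}(1/\epsilon')$.*

*Proof.* Fix $i$. Let $g(t)$ be the value of $p_i(v+\tau\xi)$ when $E_i=t$. It depends on the other exponentials $E_{-i}$ and is nonincreasing in $t$. Let $h=\int_0^\infty e^{-t}g(t)\,dt$, so that $\mathbb Eh=p_i^\tau$.

We have $h=\mathbb E_xh_x$, where $h_x$ is the probability that $x\in\mathbb L_i(v+\tau\xi)$ given $E_{-i}$. Let $\Omega=\sum_{j\ne i}\omega_j$. Then $\mathbb Eh_x^2$ is the probability that two independent exponentials of rate $\omega_i$ are both smaller than an independent one of rate $\Omega$. Thus

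$$\mathbb Eh_x^2=\frac{2\omega_i}{2\omega_i+\Omega}\cdot\frac{\omega_i}{\omega_i+\Omega}\le2s_i(x)^2 .$$

Minkowski's integral inequality gives $(\mathbb Eh^2)^{1/2}\le\sqrt2\,p_i^\tau$.

Put $t_0=\epsilon'\nu_{\min}/4$ and $\ell=2\log(1/t_0)$. Draw $E_{-i}$, and draw $t$ with density $1/(\ell t)$ on $[t_0,1/t_0]$. Set

$$a=\ell te^{-t}g(t),\qquad\bar a=\ell(h+\nu_i).$$

Then $|\mathbb Ea-p_i^\tau|\le t_0+e^{-1/t_0}\le\epsilon'\nu_i/2$. Since $e^{-t}g(t)$ is nonincreasing, $te^{-t}g(t)\le h$. So $a\le\bar a$.

For any accuracy $\eta'$, part 1 of Theorem 1 computes $g(t)$ within $\eta'(g(t)+\nu_{\min})$, and hence $a$ within $\eta'\bar a$. Apply Lemma 1 with accuracy $\epsilon'/(3\ell)$. In the Gaussian case, the $n$ cells share one stream of columns, as in A.2. □

**Lemma 4 (Cap).** *Given $u\in\mathbb R^n$, in time $\tilde O(W_n)\operatorname{polylog}(2+\|u\|_\infty)$ one can compute $v\le u$ such that*

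$$p_i(v)\le14\nu_i\ \text{ for all }i,\qquad p_i(v)\ge2\nu_i\ \text{ whenever }v_i<u_i. \tag{7}$$

*Proof.* Define

$$\Gamma_i^\tau(z)=\log\frac{1+p_i^\tau(z)/\nu_i}{8}.$$

By (6), $\tau\partial_jp_i^\tau=\mathbb E[s_i(\mathbb 1_{i=j}-s_j)]$. So the Jacobian of $z\mapsto z-\tau\Gamma^\tau(z)$ has nonnegative entries and unit row sums. This map is therefore nonexpansive in $\|\cdot\|_\infty$, and $\Gamma^\tau$ is $(2/\tau)$-Lipschitz.

Call $v\le u$ *$(\tau,\theta)$-capped* if $\Gamma_i^\tau(v)\le\theta$ for all $i$, and $\Gamma_i^\tau(v)\ge-\theta$ whenever $v_i<u_i-\tau$.

**Starting point.** Let $\tau_0=2\|u\|_\infty+\kappa\sqrt{n/\nu_{\min}}$ and fix $i$. By Chebyshev's inequality, outside an event of probability at most $\nu_{\min}$ we have $|\langle x,y_i-y_j\rangle|\le\kappa\sqrt{n/\nu_{\min}}$ for all $j$. For such $x$, at weights $u$ and temperature $\tau_0$, we have $s_i\le e\nu_i$. So $p_i^{\tau_0}(u)\le(e+1)\nu_i$, and $u$ is $(\tau_0,0)$-capped.

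Let $S$ be the least integer with

$$2^{-S}\tau_0\le\frac{\nu_{\min}}{2n\,(2+\log(2n/\nu_{\min}))}.$$

Define

$$\zeta=\frac1{6S},\quad m=\Big\lceil\frac1\zeta\log\frac3{\nu_{\min}}\Big\rceil,\quad\beta=\frac{\nu_{\min}}{3m},\quad D=\log\frac1{\nu_{\min}}+2\log\frac{2n}\beta,\quad\alpha=\frac\zeta{mD}.$$

The numbers $S$, $m$, $D$ and $1/\alpha$ are polylogarithmic, and $D\ge2$.

**Halving the temperature.** Suppose that $v$ is $(2\tau,\theta)$-capped with $0\le\theta\le1/2-3\zeta$. We compute a $(\tau,\theta+3\zeta)$-capped vector. The map

$$\Phi(z)=\min\Big\{u,\ \frac{z-\tau\Gamma^\tau(z)+\alpha v}{1+\alpha}\Big\},$$

with the minimum taken coordinatewise, is a contraction with factor $1/(1+\alpha)$. Let $z$ be its fixed point and let $\Delta=(z-v)/\tau$. Then

$$\Gamma_i^\tau(z)\le-\alpha\Delta_i,\quad\text{with equality if }z_i<u_i. \tag{8}$$

We claim that $\alpha\|\Delta\|_\infty\le\theta+2\zeta$.

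Draw $x$ and $\xi$. Let $I$ be the cell of $x$ under $v+2\tau\xi$, and let $J$ be its cell under $z+\tau\xi$. Their laws are $p^{2\tau}(v)$ and $p^\tau(z)$. Adding the two defining inequalities gives $\Delta_J\ge\Delta_I-(\xi_I-\xi_J)$. Since $\mathbb P(|\log E_j|>s)\le2e^{-s}$, we obtain

$$\mathbb P(\Delta_J<\Delta_I-D)\le\beta. \tag{9}$$

Let $U_t=\{i:\Delta_i>t\}$ and $V_t=\{i:\Delta_i<-t\}$, and take $t\ge t_0:=(\theta+\zeta)/\alpha$.

An index $i\in U_{t+D}$ has $v_i<u_i-2\tau$. The assumption on $v$, followed by (9) and (8), gives

$$(8e^{-\theta}-1)\,\nu(U_{t+D})\le\mathbb P(I\in U_{t+D})\le\mathbb P(J\in U_t)+\beta\le(8e^{-\theta-\zeta}-1)\,\nu(U_t)+\beta .$$

An index $i\in V_{t+D}$ has $z_i<u_i$, so equality holds in (8). In the same way,

$$(8e^{\theta+\zeta}-1)\,\nu(V_{t+D})\le\mathbb P(J\in V_{t+D})\le\mathbb P(I\in V_t)+\beta\le(8e^{\theta}-1)\,\nu(V_t)+\beta .$$

In each line, the left coefficient is at least 1 and at least $e^\zeta$ times the right coefficient. So $\nu(U_{t+D})\le e^{-\zeta}\nu(U_t)+\beta$, and likewise for $V$.

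After $m$ steps, both masses are at most $e^{-m\zeta}+m\beta<\nu_{\min}$, so both sets are empty. Hence $\|\Delta\|_\infty\le t_0+mD$, which is the claim.

Now iterate $\Phi$ from $v$, using Lemma 3 to evaluate $\Gamma^\tau$ within $\alpha\zeta/4$. All iterates are at most $u$. After $j$ steps, the distance to $z$ is at most $(1+\alpha)^{-j}\tau/\alpha+\tau\zeta/4$. So $O(\alpha^{-1}\log\frac1{\alpha\zeta})$ steps give $v'\le u$ with $\|v'-z\|_\infty\le\tau\zeta/2$.

If $v_i'<u_i-\tau$, then $z_i<u_i$. By (8), the claim and the Lipschitz bound, $v'$ is $(\tau,\theta+3\zeta)$-capped.

**Removing the smoothing.** After $S$ halvings we hold a $(\tau,1/2)$-capped vector $\tilde v$, with $\tau=2^{-S}\tau_0$. Form $v$ by raising to $u_i$ every coordinate with $\tilde v_i\ge u_i-\tau$.

The tail bound used for (9) gives $\mathbb E\|\xi\|_\infty\le1+\log(2n/\nu_{\min})$. By part 2 of Lemma 2,

$$|p_i(v)-p_i^\tau(\tilde v)|\le2n\tau(1+\mathbb E\|\xi\|_\infty)\le\nu_{\min}.$$

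Thus $p_i(v)/\nu_i\le8\sqrt e<14$ for all $i$. If $v_i<u_i$, then $p_i(v)/\nu_i\ge8/\sqrt e-2>2$. We used Lemma 3 polylogarithmically many times, each at inverse polylogarithmic accuracy. □

*Proof of Theorem 3.* Put $F_0=F$ and $F_k(v)=F(v)+\sum_{j\le k}\lambda_j(v-c_{j-1})$. Let $w_k$ be a zero of $F_k$, with $w_0=v_*$. We show by induction that, with the required probability,

$$\|c_k-w_k\|_\infty\le2^{-k}R,\qquad\|F(w_k)\|_\infty\le2k\eta. \tag{10}$$

Both bounds hold for $k=0$. Assume that they hold for all epochs before $k$.

**First, we bound $F(w_k)$.** The vector $F_k(w_{k-1})=\lambda_k(w_{k-1}-c_{k-1})$ has sup norm at most $\eta$. Apply part 1 of Lemma 2 at the largest and at the smallest coordinate of $w_{k-1}-w_k$. This gives $\Lambda_k\|w_{k-1}-w_k\|_\infty\le\eta$. Since

$$F(w_{k-1})-F(w_k)=F_k(w_{k-1})-\Lambda_k(w_{k-1}-w_k),$$

the second bound in (10) follows. Write $w=w_k$ and $\Lambda=\Lambda_k$. We have $\|F(w)\|_\infty\le1$, and so $p_i(w)\le2\nu_i$ for all $i$.

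**Next, we check the capped direction.** Let $v=\mathrm{Cap}(u)$ and let $\psi$ be nondecreasing. Wherever $v_i<u_i$, (7) gives $p_i(v)\ge2\nu_i\ge p_i(w)$. Together with Lemma 2, this yields

$$\sum_i\psi(u_i-w_i)(p_i(v)-p_i(w))\ \ge\ \sum_i\psi(v_i-w_i)(p_i(v)-p_i(w))\ \ge\ 0. \tag{11}$$

**Then we define the gradient estimate.** Because $p(v_t)\le14\nu$, Theorem 1 computes $\hat F_l$ with $\|\hat F_l-F(v_t)\|_\infty\le2^{-l}$ in time $\tilde O(4^lW_n)$. Put $J=\lceil\log_2(48/\eta)\rceil$. With independent Bernoulli variables $B_l$ of mean $4^{-l}$, let

$$g_t=\hat F_0+\sum_{l=1}^J4^lB_l(\hat F_l-\hat F_{l-1}).$$

A difference is computed only if $B_l=1$, so the expected time is $\tilde O(W_n)$.

Given the past and $v_t$, the mean of $g_t$ is within $2^{-J}$ of $F(v_t)$ in sup norm. The sup norm of each term of the sum has root mean square at most 3. So $\|g_t-F(w)\|_\infty$ has conditional root mean square at most $s:=15+3J$.

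**Finally, we analyze one run.** Let $q=\max(2,\log(1/\nu_{\min}))$, and define

$$\|x\|_q=\Big(\sum_i\nu_i|x_i|^q\Big)^{1/q},\qquad\psi(t)=|t|^{q-2}t .$$

Then $\|x\|_q\le\|x\|_\infty\le e\|x\|_q$. The uniform smoothness of $L_q$ (Ball et al., 1994) gives, for $x\ne0$,

$$\|x+y\|_q^2\le\|x\|_q^2+2\|x\|_q^{2-q}\sum_i\nu_i\psi(x_i)y_i+(q-1)\|y\|_q^2. \tag{12}$$

For $x=0$, the inequality holds without the middle term.

Let $Z_t=\sum_{j\le t}(g_j-F(w))$. Since $F(w)=-\Lambda(w-\bar c)$, the update rule gives $Z_t=\Lambda t(w-u_{t+1})$. So (11) says that

$$\sum_i\nu_i\psi(Z_{t-1,i})\,\big(F_i(v_t)-F_i(w)\big)\le0 .$$

Apply (12) with $x=Z_{t-1}$ and $y=g_t-F(w)$, and bound the bias of $g_t$ by Hölder's inequality. For $m_t^2=\mathbb E\|Z_t\|_q^2$, we obtain

$$m_t^2\le m_{t-1}^2+2\cdot2^{-J}m_{t-1}+qs^2 .$$

By induction, $m_t\le2^{-J}t+s\sqrt{qt}$.

Take $T=\lceil q(48s/\eta)^2\rceil$. Then $\Lambda\|u_{T+1}-w\|_\infty$ has root mean square at most $e\eta/24\le\eta/8$. With probability at least $15/16$,

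$$\|u_{T+1}-w\|_\infty\le\frac{\eta}{2\Lambda}=\frac{R}{2(2^k-1)}\le2^{-k}R .$$

The inputs to Cap stay polynomially bounded. Indeed, $\|w_j-w_{j-1}\|_\infty\le R/(2^j-1)$ and (10) give $\|\bar c\|_\infty=O(R)$. Also $\|g_t\|_\infty=O(1/\eta)$ always, so $\|u_t\|_\infty=O(R/\eta^2)$. A run therefore has expected time $\tilde O(W_n\epsilon^{-2})$.

Stop a run, with output $\bar c$, if it exceeds 16 times this bound. Each run still succeeds with probability at least $7/8$. By Hoeffding's inequality, a majority of $O(\log(k_*/\delta))$ runs succeed except with probability $\delta/(2k_*)$. Their coordinatewise median then satisfies the first bound in (10). We allow the remaining $\delta/2$ for failures of subroutines.

At the last epoch, (10) and part 2 of Lemma 2 give

$$\mathtt{MRE}(\nu,p(c_{k_*}))=\|F(c_{k_*})\|_\infty\le2k_*\eta+\frac{2n\,2^{-k_*}R}{\nu_{\min}}\le\epsilon. \qquad\square$$

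### A.5 PROOF OF PROPOSITION 1

Let $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ be an Orthogonal Vectors instance. Pad with zeros so that $2D$ is a perfect square. For $a\in\mathcal A$ and $b\in\mathcal B$, define rational unit vectors in $\mathbb R^{4D}$ by

$$y_a=\frac{(a,\ \mathbf 1-a,\ \mathbf 0,\ \mathbf 1)}{\sqrt{2D}},\qquad y_b=\frac{(-b,\ \mathbf 0,\ \mathbf 1-b,\ \mathbf 1)}{\sqrt{2D}} .$$

Then $\langle y_a,y_b\rangle=\frac12-\frac{\langle a,b\rangle}{2D}$. Distinct vectors from the same side have inner product at most $1-\frac1{2D}$.

Let $s=\lceil C'\sqrt{\log N}\rceil$ for a large constant $C'$. Put $t_a=(4D-2)s$, $t_b=8Ds$ and $v_i=-t_i$. Add one more target $y_0=0$ with $v_0=0$. For $i\ne0$, the cell $\mathbb L_i(v)$ lies in the halfspace $H_i=\{\langle x,y_i\rangle\ge t_i\}$.

Choose a rational $\nu_i$ within one percent of $\gamma(H_i)$, and give the remaining mass to $y_0$. Both $\nu_0$ and $p_0$ are $1-o(1)$. We have $n=2N+1$, while $d$, $\log(1/\nu_{\min})$ and the bit lengths are $\operatorname{polylog}(N)$.

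Condition on $x\in H_i$. The overshoot $\langle x,y_i\rangle-t_i$ is stochastically dominated by the absolute value of a standard Gaussian. The component of $x$ orthogonal to $y_i$ remains standard Gaussian. So, with conditional probability at least $0.9$, we have $|\langle x-t_iy_i,y_j\rangle|\le s/3$ for all $j$.

On that event, the score $\langle x,y_j\rangle+v_j$ of each $j\ne0$ is within $s/3$ of $t_i\langle y_i,y_j\rangle-t_j$. This last number is:

- zero if $j=i$;
- equal to $2s-4s\langle a,b\rangle$ if $i=b\in\mathcal B$ and $j=a\in\mathcal A$;
- at most $-s$ in every other case.

If there is no orthogonal pair, then $0.9\gamma(H_i)\le p_i\le\gamma(H_i)$ for all $i\ne0$, so $\mathtt{MRE}\le1/4$ for large $N$. If $\langle a,b\rangle=0$ for some pair, then $p_b\le0.1\gamma(H_b)$, so $\mathtt{MRE}\ge3/4$. An algorithm as in the proposition would therefore decide the instance in time $N^{2-c}\operatorname{polylog}(N)$, contradicting the hypothesis. □
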